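# Extremal Pools and an Alexandrov–Fenchel Inequality for Entropy in the Pooled Data Problem with Multinomial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the pooled data problem is considered under a noise model in which every pooled item may be read with a wrong label. The result of a test is then a sum of independent multinomial random variables, and we ask which pools give this sum the smallest and the largest entropy. The question is answered for every pool size, number of labels and error probability. When errors are uniform, the entropy is Schur-concave in the composition of the pool, so pure pools are the least noisy and balanced pools the most. This follows from an inequality of Alexandrov–Fenchel type that holds for arbitrary misclassification probabilities: the entropy is a conditionally negative definite function of the distributions of any two readings. The inequality is proven first in the binary case and then in general, together with its equality cases. It also gives a sharp lower bound for the entropy of any sum of multinomial random variables. Finally, among independent labels with given average proportions, identically distributed labels are shown to make a test most informative.

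## 1 Notation

We write $[n]=\{1,\dots,n\}$. The unit vectors are denoted by $e_a$, the all-ones vector by $\mathbf 1$ and the set of probability vectors in $\mathbb R^d$ by $\Delta_d$. The coefficient of $x^y=\prod_a x_a^{y_a}$ in a polynomial $G$ is $[x^y]G$, which is zero if $y$ has a negative entry.

### 1.1 Entropy of random variables

Logarithms are natural, and $\eta(t)=t\log t$ with $\eta(0)=0$. A random variable with mass function $f$ has entropy $H=-\sum_y\eta(f(y))$. Conditional entropy and mutual information are as in Cover and Thomas (2006).

### 1.2 Kernels and majorization

**Definition 1** (Definite kernels)**.** *A symmetric function $K(u,v)$ is positive semidefinite if $\sum_{i,j}c_ic_jK(v_i,v_j)\ge0$ for all finite families of points $v_i$ and real numbers $c_i$. It is conditionally negative definite if this sum is at most $0$ whenever $\sum_ic_i=0$.*

When $\sum_ic_i=0$, a term that depends on at most one of $u$ and $v$ contributes nothing to such a sum.

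**Definition 2** (Majorization)**.** *Let $N,N'$ be non-negative integer vectors with the same total. Then $N$ majorizes $N'$ if, for every $j$, the sum of the $j$ largest entries of $N$ is at least that of $N'$. A function $g$ is Schur-concave if this implies $g(N)\le g(N')$.*

By Muirhead's lemma, $N$ majorizes $N'$ exactly when a permutation of $N'$ can be reached from $N$ by finitely many transfers $N\mapsto N-e_s+e_t$ with $N_s\ge N_t+2$ (Marshall, Olkin, & Arnold, 2011).

### 1.3 Random variables

A *reading* with distribution $w\in\Delta_d$ is a random vector that equals $e_a$ with probability $w_a$. The sum of $k$ independent readings with distribution $w$ has the distribution $\mathrm{Multin}(k,w)$. The binomial distribution is denoted by $\mathrm{Bin}(k,p)$.

## 2 Introduction

### 2.1 The pooled data problem

In the pooled data problem, each of $n$ items carries one of $d$ unknown labels. A test selects a pool of items and reports how often each label occurs in it. An example is a mixture of DNA samples, of which only the allele counts are measured. The labels have to be recovered from as few tests as possible.

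### 2.2 Noisy model

Arends (2022) studied a variant in which each pooled item is read correctly with probability $p$, and otherwise receives a uniformly chosen wrong label. Related item-level errors have been considered for two labels by Hahn-Klimroth and Kaaser (2022) and by Li, Sangwan, Li, and Mazumdar (2026).

In contrast to additive noise, this noise depends on the labels inside the pool. A pool with $N_t$ items of label $t$ returns a sum $M_1+\dots+M_d$ of multinomial variables with different probability vectors. The entropy of this sum is needed in the lower bound of Scarlett and Cevher (2017) on the number of tests. Arends (2022, equation (5.5)) bounds it by keeping a single summand:

$$H(M_1+\dots+M_d)\ge\max_{t\in[d]}H(M_t).\tag{2.1}$$

### 2.3 Results in prior research

The entropy of a sum of readings has mostly been studied as a function of the probabilities. For two labels, Shepp and Olkin (1981) showed that it does not decrease when two success probabilities are moved towards each other with their sum fixed. Hillion and Johnson (2017) proved that it is jointly concave in these probabilities, and Wang (2026) extended this to Rényi entropies of order below one. Karlin and Rinott (1981) considered several labels. Their conjecture on the logarithms of the outcome probabilities was proven by Bapat (1988), who wrote these probabilities as permanents and applied Alexandrov's inequality. We borrow this step from Bapat.

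Less is known about the dependence on the numbers $N_t$. The entropy of independent sums is submodular (Kaimanovich & Vershik, 1983; Madiman, 2008), so every second difference in these numbers is non-positive. This does not determine what happens when one item is exchanged for another, since that involves second differences with opposite signs. We are not aware of an earlier result that orders the pools of a given size by their entropy, even for two labels.

### 2.4 Research problem

We ask which compositions $N=(N_1,\dots,N_d)$ of a pool of size $k$ give the least and the most noisy test. With two labels, this means comparing the entropies of

$$\mathrm{Bin}(j,p)+\mathrm{Bin}(k-j,1-p),\qquad j=0,\dots,k.$$

These variables all have variance $kp(1-p)$, so neither a variance bound nor a normal approximation distinguishes them.

We prove that making a pool more balanced always increases the entropy, unless $p=1/d$. The reason is that the matrix of second differences is negative semidefinite, whatever the misclassification probabilities are.

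### 2.5 Setup

Section 3 describes the model and states the theorems. Section 4 presents the main argument in the binary case, where log-concavity is the only property needed. Section 5 proves the theorems for any number of labels. The proofs of two lemmas are given in Appendix A.

## 3 Setting

### 3.1 Items and their labels

Let $d\ge2$ and let $\beta\in[d]^n$ be the vector of labels. Unless stated otherwise, $\beta$ is uniform on the set $\mathcal B(\pi)$ of vectors in which each label $t$ occurs $n\pi_t$ times.

A pooled item with label $t$ produces a reading with distribution $\boldsymbol p^{(t)}\in\Delta_d$. Given the labels, all readings are independent. The matrix $P$ with rows $\boldsymbol p^{(t)}$ is the *confusion matrix*. The model of Arends (2022), which we call *uniform noise*, is

$$p^{(t)}_t=p,\qquad p^{(t)}_a=\frac{1-p}{d-1}\quad(a\ne t),\qquad p\in(0,1).$$

### 3.2 Tests

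A pool $X\subseteq[n]$ is either fixed or drawn independently of $\beta$, from a distribution that does not depend on $\pi$. The result $Y$ is the sum of the readings of its items. We use Arends's names *final entropy* for $H(Y|\beta,X)$ and *progressed entropy* for $H(Y|X)$, the latter taken with no labels revealed. Their difference is the information $I(\beta;Y|X)$ in the test.

For independent readings $Z_1,\dots,Z_n$ with distributions $w_1,\dots,w_n$, define

$$h(w_1,\dots,w_n)=H\Big(\sum_{i=1}^nZ_i\Big),\qquad h_k(w_1,\dots,w_n)=H\Big(\sum_{i\in S}Z_i\Big).$$

Here $S$ is an independent uniform $k$-element subset of $[n]$, which is not conditioned on. Both functions are symmetric in their arguments, and $h_n=h$. For a composition $N$, we write $h(N)$ for the value of $h$ when each $\boldsymbol p^{(t)}$ occurs $N_t$ times.

### 3.3 Main theorems

**Theorem 1** (Exchange inequality)**.** *Let $n\ge2$, $1\le k\le n$, and fix $\boldsymbol w=(w_3,\dots,w_n)$ with $w_i\in\Delta_d$. Then $(u,v)\mapsto h_k(u,v,\boldsymbol w)$ is conditionally negative definite on $\Delta_d$. In particular,*

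$$2h_k(u,v,\boldsymbol w)\ge h_k(u,u,\boldsymbol w)+h_k(v,v,\boldsymbol w).\tag{3.1}$$

*For $k=n$, equality holds in (3.1) if and only if $u=v$ or both are unit vectors.*

Thus $e^h$ satisfies the inequality that Alexandrov and Fenchel proved for mixed volumes. The next theorem answers the research problem.

**Theorem 2** (Extremal pools)**.**

1. *For all $w_1,\dots,w_k\in\Delta_d$,*
$$h(w_1,\dots,w_k)\ge\frac1k\sum_{i=1}^kH\big(\mathrm{Multin}(k,w_i)\big),\tag{3.2}$$
*with equality if and only if the $w_i$ are all equal or are all unit vectors.*
2. *Under uniform noise with $p\ne1/d$, we have $h(N)<h(N')$ whenever $N$ majorizes $N'$ and is not a permutation of it. Among pools of a given size, the entropy is therefore minimal exactly when all items have the same label, and maximal exactly when the $N_t$ differ by at most one.*

For $p=1/d$, the result does not depend on the labels. The remaining theorems concern pools whose composition is random.

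**Theorem 3** (Dependence on the proportions)**.** *Under uniform noise, both the final and the progressed entropy are Schur-concave functions of $n\pi$.*

Let $I_k(\pi)$ be the information in a test on $k$ items whose labels are independent with distribution $\pi$, that is,

$$I_k(\pi)=H\big(\mathrm{Multin}(k,\pi P)\big)-\mathbb E[h(N)],\qquad N\sim\mathrm{Multin}(k,\pi).$$

**Theorem 4** (Most informative labels)**.** *Let $P$ be any confusion matrix. Let $\beta_1,\dots,\beta_n$ be independent, with distributions $\rho_1,\dots,\rho_n$ whose average is $\pi$. If $N$ and $Y$ are the composition and the result of an independent, uniformly chosen pool of size $k$, then*

$$I(N;Y)\le I_k(\pi).$$

## 4 Binary case

With two labels and a known pool size, a result is determined by one count. We single out two items, whose contributions $A$ and $B$ take values in $\{0,1\}$ and have distributions $u=(u_0,u_1)$ and $v=(v_0,v_1)$. The contribution $R$ of the other items has a mass function $r$. It is a sum of independent Bernoulli variables and hence log-concave:

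$$r(y-1)^2\ge r(y)\,r(y-2).\tag{4.1}$$

We first split a second difference of the entropy into one term for each outcome, and then show that each term is a positive semidefinite kernel in $(u,v)$.

### 4.1 Splitting the entropy

The probability $Q_y(u,v)=\mathbb P(R+A+B=y)$ extends to the symmetric bilinear form with $Q_y(e_a,e_b)=r(y-a-b)$. For any symmetric bilinear form $Q$ with non-negative entries, and vectors $u,v\ge0$, define

$$\begin{aligned}J_Q(u,v)={}&\eta(Q(u,v))-\sum_au_a\,\eta(Q(e_a,v))\\&-\sum_bv_b\,\eta(Q(u,e_b))+\sum_{a,b}u_av_b\,\eta(Q(e_a,e_b)).\end{aligned}\tag{4.2}$$

Entropy is invariant under translation. Hence $\sum_y\eta(Q_y(e_a,v))=-H(R+B)$ for both values of $a$, and the other terms of (4.2) can be summed in the same way. This gives

$$\sum_yJ_{Q_y}(u,v)=H(R+A)+H(R+B)-H(R)-H(R+A+B).\tag{4.3}$$

### 4.2 Positivity of each term

**Definition 3** (Lorentzian form)**.** *A symmetric bilinear form $Q$ with non-negative entries is Lorentzian if $Q(u,v)^2\ge Q(u,u)Q(v,v)$ for all $u\ge0$ and all real $v$.*

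The forms $Q_y$ are Lorentzian by (4.1), because

$$Q_y(u,v)^2-Q_y(u,u)Q_y(v,v)=\big(r(y-1)^2-r(y)r(y-2)\big)(u_0v_1-u_1v_0)^2.$$

The following lemma holds in every dimension.

**Lemma 5** (Sum of squares)**.** *Let $Q\neq0$ be Lorentzian and put $\lambda(u)=Q(u,\mathbf 1)/\sqrt{Q(\mathbf 1,\mathbf 1)}$. There is a linear map $L$ into a Euclidean space such that*

$$Q(u,v)=\lambda(u)\lambda(v)-\langle Lu,Lv\rangle.$$

*Given any such $L$ and $u\ge0$, let $\xi(u)=Lu/\lambda(u)$, with $\xi(u)=0$ if $\lambda(u)=0$, and let*

$$V_j(u)=\lambda(u)\,\xi(u)^{\otimes j}-\sum_au_a\lambda(e_a)\,\xi(e_a)^{\otimes j}.$$

*Then, for all $u,v\ge0$,*

$$J_Q(u,v)=\sum_{j=2}^\infty\frac{\langle V_j(u),V_j(v)\rangle}{j(j-1)}.\tag{4.4}$$

*In particular, $J_Q$ is positive semidefinite.*

The proof is given in Appendix A. Since $J_Q=0$ when $Q=0$, every term in (4.3) is positive semidefinite. The first three entropies on its right-hand side depend on at most one of $u$ and $v$. It follows that $H(R+A+B)$ is conditionally negative definite. With independent copies $A'$ and $B'$, we obtain

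$$2H(R+A+B)\ge H(R+A+A')+H(R+B+B').\tag{4.5}$$

The argument applies to every finitely supported log-concave $R$.

### 4.3 Results

Take $A$ and $B$ with success probabilities $p$ and $1-p$. Then (4.5) says that $j\mapsto h(j,k-j)$ is concave. This function is also symmetric about $k/2$, so it is smallest for a pure pool and largest for a balanced one.

Table 1 gives an example. Its most likely outcome becomes *more* likely as the pool is balanced. The comparison therefore cannot be obtained from majorization of the mass functions, which is a common route to lower bounds for the entropy of sums (Madiman, Wang, & Woo, 2019).

| $N$ | $\mathrm{Var}(Y_1)$ | Largest probability | Bound (2.1) | Bound (3.2) | $h(N)$ |
|---|---|---|---|---|---|
| $(4,0)$ | 0.36 | 0.6561 | 0.804 | 0.804 | 0.804 |
| $(3,1)$ | 0.36 | 0.6804 | 0.679 | 0.804 | 0.884 |
| $(2,2)$ | 0.36 | 0.6886 | 0.525 | 0.804 | 0.900 |

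Table 1: Pools of size four in the binary case with $p=0.9$

## 5 General case

We follow the same strategy, with log-concavity replaced by an inequality for permanents. Sections 5.1–5.3 prove Theorem 1, and the other theorems are then derived from it.

### 5.1 Probabilities as permanents

Let $\mathrm{per}(z_1,\dots,z_n)$ be the permanent of the matrix with rows $z_i\in\mathbb R^n$. We use the following classical result.

**Lemma 6** (Alexandrov's inequality; see van Lint, 1981)**.** *If $z_1,z_3,\dots,z_n$ are non-negative and $z_2$ is real, then*

$$\mathrm{per}(z_1,z_2,z_3,\dots,z_n)^2\ge\mathrm{per}(z_1,z_1,z_3,\dots,z_n)\,\mathrm{per}(z_2,z_2,z_3,\dots,z_n).$$

It is often stated for positive vectors, and extends to non-negative ones by continuity. It has the following consequence, which is proven in Appendix A.

**Lemma 7** (Coefficient forms)**.** *Let $G$ be a product of $n-2$ linear forms with non-negative coefficients, and let $y$ be a non-negative integer vector with total $n$. Then the form $Q_y(u,v)=[x^y]\,(u\cdot x)(v\cdot x)G(x)$ is Lorentzian.*

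### 5.2 The exchange inequality

We add a coordinate $0$ that counts the items outside the pool. For $w\in\Delta_d$, let $w^+=(1,w)$, with coordinates $0,1,\dots,d$. Apply Lemma 7 to

$$G(x)=\prod_{i=3}^n(w_i^+\cdot x)$$

and to the vectors $y$ in the set $\mathcal Y$ of non-negative integer vectors with total $n$ and $y_0=n-k$. If the first two readings have distributions $u$ and $v$, expanding the product shows that

$$\mathbb P\Big(\sum_{i\in S}Z_i=(y_1,\dots,y_d)\Big)=\binom nk^{-1}Q_y(u^+,v^+).$$

Consequently,

$$h_k(u,v,\boldsymbol w)=\log\binom nk-\binom nk^{-1}\sum_{y\in\mathcal Y}\eta\big(Q_y(u^+,v^+)\big).\tag{5.1}$$

It remains to sum the other three terms of $J_{Q_y}(u^+,v^+)$. For any $z\ge0$,

$$Q_y(e_a,z)=[x^{y-e_a}]\,(z\cdot x)G(x).$$

Let $a\in[d]$. As $y$ runs over the elements of $\mathcal Y$ with $y_a\ge1$, the vector $y-e_a$ runs over all non-negative integer vectors with total $n-1$ and zeroth coordinate $n-k$. Thus $\sum_y\eta(Q_y(e_a,z))$ has the same value for every $a\in[d]$. Since $u_0^+=1$ and $\sum_{a\in[d]}u_a=1$, the quantity

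$$\varphi(z)=\sum_{y\in\mathcal Y}\sum_{a=0}^du_a^+\,\eta(Q_y(e_a,z))$$

does not depend on $u\in\Delta_d$. Therefore

$$\sum_{y\in\mathcal Y}J_{Q_y}(u^+,v^+)=\sum_{y\in\mathcal Y}\eta\big(Q_y(u^+,v^+)\big)-\varphi(v^+)-\varphi(u^+)+\sum_{b=0}^dv_b^+\varphi(e_b).$$

Each of the last three terms depends on at most one of $u$ and $v$. For $v_i\in\Delta_d$ and $\sum_ic_i=0$, equation (5.1) and Lemma 5 now yield

$$\sum_{i,j}c_ic_j\,h_k(v_i,v_j,\boldsymbol w)=-\binom nk^{-1}\sum_{y\in\mathcal Y}\sum_{i,j}c_ic_j\,J_{Q_y}(v_i^+,v_j^+)\le0.\tag{5.2}$$

This is the first claim of Theorem 1. The choice $c=(1,-1)$ gives (3.1).

### 5.3 Cases of equality

Let $k=n$, and let $r$ be the mass function of $R=Z_3+\dots+Z_n$. Equality is clear if $u=v$. If both are unit vectors, all three entropies equal $H(R)$.

Conversely, suppose that equality holds and that one of the vectors, say $u$, is not a unit vector. Take any $a\ne b$ with $u_a,u_b>0$. We will show that $(v_a,v_b)=(u_a,u_b)$. Then $v$ agrees with $u$ on the support of $u$, so $v=u$.

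As $y_0=0$, the coordinate $0$ can be ignored, and $Q_y(e_s,e_t)=r(y-e_s-e_t)$. Put $\theta=2e_a+e_b$, let $z$ maximize $\theta\cdot z$ on the support of $R$, and choose $y=z+e_a+e_b$. Then $Q_y(e_s,e_t)>0$ requires $\theta_s+\theta_t\ge3$. It follows that

$$Q_y(u,v)=\kappa\,u_av_a+\gamma\,(u_av_b+u_bv_a),\qquad\kappa\ge0,\quad\gamma=r(z)>0.$$

In Lemma 5 we can therefore take the real-valued maps

$$\lambda(u)=\frac{(\kappa+\gamma)u_a+\gamma u_b}{\sqrt{\kappa+2\gamma}},\qquad Lu=\frac{\gamma(u_a-u_b)}{\sqrt{\kappa+2\gamma}}.$$

By (5.2) and (4.4), equality forces $V_j(u)=V_j(v)$ for all $j\ge2$. These equations say that the signed measure

$$\nu=\lambda(u)\delta_{\xi(u)}-\lambda(v)\delta_{\xi(v)}-\sum_{s\in\{a,b\}}(u_s-v_s)\lambda(e_s)\delta_{\xi(e_s)}$$

on $\mathbb R$ has vanishing moments of all orders $j\ge2$. Its moments of orders $0$ and $1$ vanish because $\lambda$ and $L$ are linear. Since $\nu$ has finite support, $\nu=0$.

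As $u_a,u_b>0$, we have $\lambda(u)>0$ and $\xi(e_b)<\xi(u)<\xi(e_a)$. The atom at $\xi(u)$ can thus only be cancelled by the atom at $\xi(v)$. This gives $\lambda(v)=\lambda(u)$ and $Lv=Lu$, and hence $(v_a,v_b)=(u_a,u_b)$. Theorem 1 is proven. □

### 5.4 Extremal pools

We prove (3.2) by induction on the number of distinct vectors among the $w_i$. If there is only one, it is an identity. Otherwise, let $u\ne v$ occur $a$ and $b$ times. Let $g(j)$ be the entropy when these $a+b$ vectors are replaced by $j$ copies of $u$ and $a+b-j$ copies of $v$. By (3.1), $g$ is concave, so

$$h(w_1,\dots,w_k)=g(a)\ge\frac a{a+b}\,g(a+b)+\frac b{a+b}\,g(0).\tag{5.3}$$

The induction hypothesis applies to both terms on the right. In the resulting bound, $u$ has weight $a/k$, $v$ has weight $b/k$, and the other weights are unchanged. This is (3.2).

If all $w_i$ are unit vectors, both sides of (3.2) vanish. If they are neither all equal nor all unit vectors, we can choose $u$ not to be a unit vector. Then $g$ is strictly concave by Theorem 1, and (5.3) is strict.

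For the second part, note that under uniform noise a permutation of $N$ only permutes the coordinates of the result. Hence $h(N)$ is symmetric in $N$. Suppose that $N_s\ge N_t+2$, and define $g$ as above from the $N_s+N_t$ items with labels $s$ and $t$, taking $u=\boldsymbol p^{(s)}$ and $v=\boldsymbol p^{(t)}$. These vectors are distinct and are not unit vectors, so $g$ is strictly concave. By symmetry, $g(N_t)=g(N_s)$. Since $N_t<N_s-1<N_s$,

$$h(N-e_s+e_t)=g(N_s-1)>g(N_s)=h(N).\tag{5.4}$$

Muirhead's lemma completes the proof of Theorem 2. □

### 5.5 Final and progressed entropy

By averaging over $X$, it suffices to consider a fixed pool of size $k\ge1$. Let $w_1,\dots,w_n$ contain each $\boldsymbol p^{(t)}$ exactly $n\pi_t$ times. The pooled labels form a sample without replacement, so

$$H(Y|X)=h_k(w_1,\dots,w_n),\qquad H(Y|\beta,X)=\mathbb E_S\big[h((w_i)_{i\in S})\big].$$

Both expressions are symmetric in the $w_i$. The first is conditionally negative definite in $(w_1,w_2)$ by Theorem 1. So is the second: Theorem 1 applies to the sets $S$ that contain both $1$ and $2$, and every other term depends on at most one of $w_1,w_2$.

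Both entropies therefore satisfy (3.1), and under uniform noise both are symmetric in $\pi$. The argument for (5.4), with weak inequalities and with $n\pi$ in place of $N$, proves Theorem 3. □

### 5.6 Information in a test

Let $\mu=\pi P$, so that $\mathbb E[Y]=k\mu$. As in the maximum entropy argument of Yu (2008), we bound $H(Y)$ by a cross-entropy, here with respect to $\mathrm{Multin}(k,\mu)$. Since $H(Y|N)=\mathbb E[h(N)]$, this gives

$$I(N;Y)\le kH(\mu)-\log k!+\Phi(\rho_1,\dots,\rho_n),\qquad\Phi=\mathbb E\Big[\sum_{a=1}^d\log Y_a!-h(N)\Big].\tag{5.5}$$

If all $\rho_i$ equal $\pi$, then $Y\sim\mathrm{Multin}(k,\mu)$ and both sides equal $I_k(\pi)$. It remains to show that this choice maximizes $\Phi$ among all choices with average $\pi$. We may assume that $n\ge2$.

By conditioning on $\beta$, we see that $\Phi$ extends to a symmetric multilinear function of real vectors. We claim that

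$$\Phi(c,c,\rho_3,\dots,\rho_n)\ge0\qquad\text{whenever }\sum_tc_t=0.\tag{5.6}$$

Condition on the pool and on $\beta_3,\dots,\beta_n$. A pool that does not contain both of the first two items contributes zero. For any other pool, let $N'$ and $R$ be the composition and the sum of the readings of its remaining items. The entropy term contributes

$$-\sum_{s,t}c_sc_t\,h(N'+e_s+e_t),$$

which is non-negative by Theorem 1. For the factorial term, put $z=cP$, whose entries sum to zero. Its contribution is

$$\mathbb E\Big[\sum_{b,b'}z_bz_{b'}\sum_a\log\big((R+e_b+e_{b'})_a!\big)\Big]=\sum_az_a^2\;\mathbb E\Big[\log\frac{R_a+2}{R_a+1}\Big]\ge0.$$

This proves (5.6). With $\bar\rho=(\rho_1+\rho_2)/2$ and $c=(\rho_1-\rho_2)/2$, it follows that

$$\Phi(\bar\rho,\bar\rho,\rho_3,\dots)-\Phi(\rho_1,\rho_2,\rho_3,\dots)=\Phi(c,c,\rho_3,\dots)\ge0.$$

The choices with average $\pi$ form a compact set. Among the maximizers of $\Phi$ on this set, take one that minimizes $\sum_i\|\rho_i\|^2$. If two of its vectors differed, replacing both by their average would give a maximizer with a smaller sum. Hence they all equal $\pi$, and Theorem 4 is proven. □

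### 5.7 Results

A deterministic reading does not change the entropy. We can therefore apply Theorem 1, with $k=n$, to the vectors $\boldsymbol p^{(1)},\dots,\boldsymbol p^{(d)},e_1$ and the coefficients $c_1,\dots,c_d,-\sum_tc_t$. This shows that the discrete Hessian

$$\big(h(N+e_s+e_t)-h(N+e_s)-h(N+e_t)+h(N)\big)_{s,t\in[d]}$$

is negative semidefinite, for every composition and every confusion matrix.

Now consider uniform noise, $\beta$ uniform on $\mathcal B(\pi)$, and a fixed pool of size $k$. Theorem 2 gives

$$H(Y|\beta,X)\ge H\big(\mathrm{Multin}(k,\boldsymbol p^{(1)})\big).\tag{5.7}$$

The pair $(N,Y)$ has the distribution of Theorem 4 with unit vectors $\rho_i$, and $I(\beta;Y|X)=I(N;Y)$. Hence

$$I(\beta;Y|X)\le I_k(\pi)\le H\big(\mathrm{Multin}(k,\pi P)\big)-H\big(\mathrm{Multin}(k,\boldsymbol p^{(1)})\big).\tag{5.8}$$

Both bounds hold for all $n$, $k$ and $p$, without error terms.

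## 6 Discussion

### 6.1 Comparison with earlier bounds

Under uniform noise, Theorem 2 replaces the number of trials $\max_tN_t$ in (2.1) by the full pool size $k$. No larger bound holds for all pools of that size. For fixed $p$ and large $k$, the expansion of the multinomial entropy by Cichoń and Gołębiewski (2012) shows that the gain is

$$\frac{d-1}2\log\frac k{\max_tN_t}+o(1).$$

For independent Bernoulli variables $B_i$ with means $x_i$, inequality (3.2) reads

$$H(B_1+\dots+B_k)\ge\frac1k\sum_{i=1}^kH\big(\mathrm{Bin}(k,x_i)\big).$$

Iterating the thinning inequality of Yu and Johnson (2009) gives the same lower bound for a sum of independent $\mathrm{Bin}(k,x_i/k)$ variables. By the Schur-concavity theorem of Shepp and Olkin (1981), that sum has at least the entropy of $B_1+\dots+B_k$. Thus (3.2) strengthens this case of the thinning inequality.

The concavity theorem of Hillion and Johnson (2017) bounds both sides of (4.5) from above by the same quantity, obtained by averaging $u$ and $v$. Theorem 1 compares the two sides with each other. Its special case $n=2$, $k=1$ is the known fact that the Jensen–Shannon divergence is conditionally negative definite (Fuglede & Topsøe, 2004).

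For $k=n$, Theorem 4 extends the maximum entropy property of the binomial distribution (Shepp & Olkin, 1981) to mutual information under noise. It can also be read as a statement about $k$ senders whose symbols pass independently through $P$, while the receiver sees only their histogram. The sum capacity of this multiple-access channel is the maximum of $I(\beta;Y)$ over independent inputs (Cover & Thomas, 2006). By Theorem 4, it is always attained by identically distributed inputs and equals $\max_\pi I_k(\pi)$.

### 6.2 Limits of the results

The exchange inequality does not extend to arbitrary integer-valued summands. With $R=0$ and $B$ distributed as $-A$, inequality (4.5) would give $H(A-A')\ge H(A+A')$, which is false in general (Abbe, Li, & Madiman, 2017).

Theorem 3 shows that both entropies increase as the proportions become more balanced. It does not show that their difference does, and we have not identified the vector $\pi$ that maximizes $I_k(\pi)$. Inequality (5.8) can be inserted into the bound of Scarlett and Cevher (2017), but we do not claim that this gives the optimal number of tests.

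## 7 Conclusion

We have determined the least and the most noisy pools in the pooled data problem with multinomial noise. Under uniform noise with $p\neq1/d$, every step that makes a pool more balanced strictly increases the entropy of its result. The underlying exchange inequality holds for arbitrary confusion matrices and for pools sampled without replacement. It also shows that identically distributed labels are the most informative among independent labels with the same average.

Further research could consider items that each have their own probability of correct identification. Inequality (3.2) still applies there, but it does not decide whether pure pools remain the least noisy when all these probabilities exceed $1/d$.

## A Proof of lemmas

**Lemma 5** (Sum of squares)**.** The lemma is a Lorentzian analogue of the classical fact that the kernel $\|u-v\|^2\log\|u-v\|$ is positive semidefinite on signed measures that annihilate affine functions (see Micchelli, 1986).

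*Proof.* Since $Q\ne0$ has non-negative entries, $Q(\mathbf 1,\mathbf 1)>0$. Definition 3, applied to $\mathbf 1$ and $v$, gives $\lambda(v)^2\ge Q(v,v)$ for all real $v$. The bilinear form $\lambda(u)\lambda(v)-Q(u,v)$ is thus positive semidefinite, so $L$ exists.

For $u\ge0$, we have $\lambda(u)\ge0$ and

$$\|Lu\|^2=\lambda(u)^2-Q(u,u)\le\lambda(u)^2.$$

Hence $\|\xi(u)\|\le1$ and $Lu=\lambda(u)\xi(u)$, also when $\lambda(u)=0$. It follows that, for $u,v\ge0$,

$$Q(u,v)=\lambda(u)\lambda(v)\big(1-\langle\xi(u),\xi(v)\rangle\big).$$

We now use the expansion

$$\eta(1-t)=-t+\sum_{j=2}^\infty\frac{t^j}{j(j-1)},$$

which converges absolutely for $|t|\le1$. Since $\langle\xi,\xi'\rangle^j=\langle\xi^{\otimes j},\xi'^{\otimes j}\rangle$, it gives

$$\begin{aligned}\eta(Q(u,v))={}&Q(u,v)\log\lambda(u)+Q(u,v)\log\lambda(v)-\langle Lu,Lv\rangle\\&+\sum_{j=2}^\infty\frac{\big\langle\lambda(u)\xi(u)^{\otimes j},\,\lambda(v)\xi(v)^{\otimes j}\big\rangle}{j(j-1)}.\end{aligned}\tag{A.1}$$

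Here $\log\lambda(u)$ is read as $0$ if $\lambda(u)=0$, in which case every term vanishes, and likewise for $v$.

Consider the operation that sends a function $F$ to $F(u)-\sum_au_aF(e_a)$. It annihilates linear functions, and its applications in the variables $u$ and $v$ commute. Apply it to (A.1) in both variables. The left-hand side becomes $J_Q(u,v)$. Each of the first three terms on the right is linear in at least one variable, and disappears. The series becomes (4.4). Finally, for $v_i\ge0$ and real $c_i$,

$$\sum_{i,i'}c_ic_{i'}J_Q(v_i,v_{i'})=\sum_{j=2}^\infty\frac{\big\|\sum_ic_iV_j(v_i)\big\|^2}{j(j-1)}\ge0.\qquad\square$$

**Lemma 7** (Coefficient forms)**.**

*Proof.* Write $G(x)=\prod_{i=3}^n(z_i\cdot x)$ with $z_i\ge0$. The form $Q_y$ is symmetric and has non-negative entries. Choose a list $a_1,\dots,a_n$ in which each index $a$ occurs $y_a$ times, and put $\tilde z=(z_{a_1},\dots,z_{a_n})$ for any vector $z$.

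The coefficient $Q_y(u,v)$ is a sum over all ways to assign an index to each of the $n$ linear factors, with index $a$ used $y_a$ times. Every such assignment arises from exactly $\prod_ay_a!$ permutations of the list. Therefore

$$Q_y(u,v)=\frac{\mathrm{per}(\tilde u,\tilde v,\tilde z_3,\dots,\tilde z_n)}{\prod_ay_a!},$$

and the inequality in Definition 3 follows from Lemma 6. □
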